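# Query Bounds for Matrix-Based Rényi's Entropy on Stationary Data With Finite Memory

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Dong, Gong, Chen, and Li posed the problem of estimating the matrix-based Rényi's entropy (MBRE) on sliding windows of a stationary stream from kernel matrix-vector products. Their bounds use only the closeness of adjacent windows. We study how much stationarity saves when each sample is a function of $\tau$ consecutive independent innovations. Let $n$ be the window size, $N$ the stream length, $\epsilon$ the additive error, and $q=(\tau^\alpha/(n\epsilon^{2\alpha}))^{1/(2\alpha-1)}$. For every real order $\alpha>1$, any adaptive algorithm with a small constant failure probability needs $\Omega(Nq/n)$ products for the linear kernel, provided that $\epsilon\ge\tau^\alpha/n$ and $q$ exceeds a constant. For integer orders and independent data, the complexity in this range is $\tilde\Theta(1/\epsilon+Nq/n)$, however finely the windows slide. Both bounds allow products with the kernel block between two different windows. Finally, for every order $\alpha\ne1$ and $\tau\ll n^{\min(\alpha,1/\alpha)}$, one estimate serves all windows when $\epsilon^2\gg\tau n^{-\min(\alpha,1/\alpha)}$. This threshold is sharp up to constants, even for the Gaussian kernel on the real line.

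***Index Terms*—** Lower bounds, matrix-based Rényi's entropy (MBRE), query complexity, sliding windows, trace estimation.

## I. Introduction

The MBRE [1] is the Rényi entropy of the eigenvalues of a normalized kernel matrix. It needs no density estimate, but an exact evaluation on $n$ samples is expensive. Randomized trace estimation replaces that evaluation by a small number of matrix-vector products, or queries [2].

For sequential data, Dong *et al.* [3] asked for the entropies of $m$ sliding windows of a stationary stream. Building on [4], they gave an algorithm whose query count scales as $m\sqrt\beta/\epsilon$, where $\beta$ bounds the relative nuclear-norm change between the powers of adjacent kernel matrices. Their lower bound scales as $\sqrt{m\beta}/\epsilon$ and assumes finite precision. For general matrix sequences, Woodruff *et al.* [5] achieve $\tilde O((m\beta+1)/\epsilon)$ queries and prove a matching lower bound. Gokhale *et al.* [6] adapt the budget to uneven steps in the Frobenius norm. None of these results uses stationarity, and the hard instances of [3] and [5] are not constructed from windows of a stationary stream. On the statistical side, [7] studies convergence of kernel entropies to their population values, and [8] proves concentration about the mean at order one.

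We ask what the problem of [3] costs once its stationarity assumption is used. Our contributions are as follows.

1) For every real $\alpha>1$, we construct a stream with memory $\tau$ on which the linear kernel requires $\Omega(q)$ queries per $n$ samples, where
$$q=\Big(\frac{\tau^\alpha}{n\epsilon^{2\alpha}}\Big)^{1/(2\alpha-1)}=\frac1\epsilon\Big(\frac{\tau^\alpha}{n\epsilon}\Big)^{1/(2\alpha-1)}.\tag{1}$$
This holds for $\epsilon\ge\tau^\alpha/n$, large $q$, and a small constant failure probability. Queries may be adaptive and real-valued.

2) For integer orders, we match this rate up to logarithmic factors and a startup cost of $\tilde O(1/\epsilon)$, which is also necessary. When $\tau>1$, we spend a further $\tilde O(1)$ queries per window. The algorithm uses products between different windows and looks up to $n$ samples ahead. The lower bound allows both.

3) For every $\alpha\ne1$ and $\tau\ll n^{\min(\alpha,1/\alpha)}$, we locate, up to constants, the accuracy at which the cost starts to grow with the stream length.

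We use several earlier ideas. Deflation followed by random probing is Hutch++ [9], which was extended to Schatten norms in [5] and to diagonals in [10]. A binary tree over time appears in [5]; our tree stores linearizations of the entropy functional. Conditioning a rotation-invariant matrix on adaptive queries is a standard lower bound method [11].

## II. Preliminaries

Let $\kappa$ be a positive semidefinite kernel with $\kappa(x,x)>0$ and a separable feature space. For a stream $x_1,x_2,\dots$, write
$$K_{jl}=\frac{\kappa(x_j,x_l)}{\sqrt{\kappa(x_j,x_j)\kappa(x_l,x_l)}}=\phi_j^\top\phi_l,\qquad\|\phi_j\|=1.$$
For a finite index set $W$, let $K_W$ be the principal submatrix on $W$, and put $T(W)=\operatorname{tr}K_W^\alpha$.

**Definition 1 [1]:** For $|W|=n$, $A=K_W/n$, and $0<\alpha\ne1$, the MBRE is
$$S_\alpha(A)=\frac1{1-\alpha}\log\frac{T(W)}{n^\alpha}.$$

The definition in [1] also asks that $\kappa$ be infinitely divisible. We do not impose this, so polynomial kernels are admitted, as in the experiments of [3]. We have $0\le S_\alpha(A)\le\log n$ and $T(W)\ge n^{\min(\alpha,1)}$.

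**Definition 2:** A stream has *memory* $\tau$ if $x_j=\psi(\xi_{j-\tau+1},\dots,\xi_j)$ for a fixed measurable $\psi$ and independent identically distributed (i.i.d.) innovations $\xi_j$.

Such a stream is stationary, and $\tau=1$ means i.i.d. data. Let $W_t=\{t,\dots,t+n-1\}$. Fix start positions $1=t_1<\dots<t_m$ with gaps at most $n$. Put $A_i=K_{W_{t_i}}/n$, $N=t_m+n-1$, and $\mu=\mathbb E\,T(W_1)$.

**Problem 1:** Given $n$, $\tau$, $\alpha$, the start positions, and $\epsilon,\delta\in(0,1)$, output $\tilde S_1,\dots,\tilde S_m$ such that, for every kernel and every stream with memory $\tau$,
$$\mathbb P\big[|\tilde S_i-S_\alpha(A_i)|>\epsilon\big]\le\delta\qquad\text{for each }i.\tag{2}$$
The probability is over the stream and the algorithm.

The algorithm sees the data only through queries. A *query* chooses two intervals $J,J'$ of at most $n$ indexes and a real vector $v$, and returns $K[J,J']v$. It takes $O(n^2)$ arithmetic operations, as does the query $A_iv$ of [3], which is a special case.

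The error in [3] is relative. Relative error $\epsilon/\log n$ implies additive error $\epsilon$, so our lower bounds transfer with a polylogarithmic loss. Additive error $\epsilon$ implies relative error $\epsilon$ whenever $S_\alpha(A_i)\ge1$.

We write $\|\cdot\|_r$ for the Schatten norm and $\|\cdot\|$ for the operator norm. Constants in $O$, $\Omega$, $\lesssim$, and $\asymp$ depend only on $\alpha$ and, in upper bounds on queries, on $\delta$. A tilde hides a power of $\log n$ that depends on $\alpha$.

## III. Approximating MBRE for Stationary Data

### A. Reusing One Estimate

Put $\omega=\min(\alpha,1/\alpha)$.

**Theorem 1:** For every $0<\alpha\ne1$ there is $c>0$ such that the following hold for every kernel and every stream with memory $\tau$. If $\tau\le cn^\omega$, then
$$\operatorname{Var}T(W_1)\lesssim\tau n^{-\omega}\mu^2.\tag{3}$$
If $\tau n^{-\omega}\le c\delta\epsilon^2$, then $\mathbb P[|S_\alpha(A_i)-S_\alpha(A_1)|>\epsilon]\le\delta$ for every $i$.

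**Remark 1:** In the second case, repeating one static $(\epsilon,\delta)$ estimate solves Problem 1 with parameters $(2\epsilon,2\delta)$, whatever the stream length. No assumption on the dimension or the condition number is needed for this reduction.

### B. Randomized Sketches

For smaller $\epsilon$, the fluctuations of the entropy must be followed. We use a form of Hutch++ in which one set of vectors serves many traces.

**Lemma 1:** Let $F$ have at most $3n$ rows, and let $k\ge2$. With $O(k\log n)$ products by $FF^\top$, one can draw at most $3k$ vectors $v_j$ with the following property. For every fixed $G$ such that $FG$ is square, and all $r\ge1$ and $u\in[2,\infty]$ with $1/r+1/u\ge1/2$,
$$\mathbb E\Big|\sum_jv_j^\top FGv_j-\operatorname{tr}(FG)\Big|\le2k^{-1/r-1/u}\|F\|_r\|G\|_u .$$

We call these vectors a *sketch of $F$ of size $k$*.

### C. Integer-Order Approach

Let $\alpha\ge2$ be an integer, and let $h_0$ be the largest power of two not exceeding $n$. Cut the positive integers into *segments* of length $h_0$. A *cell of level $\ell$* is a dyadic subinterval of a segment with length $h_0/2^\ell$.

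A cell $J=[s,s+h)$ has *core* $[s+h,s+n)$ and *border* $B_J=J\cup(J+n)$. A window that starts in $J$ consists of the core and exactly one of $j,j+n$ for each $j\in J$. Within a segment, the borders of the cells of one level are disjoint.

Fix a segment, and let $U$ be the union of its core, its border, and $W_1$. Three windows cover $U$, so a product with $K_U$ costs at most nine queries. Let $\Phi$ have rows $\phi_j^\top$ for $j\in U$, and let $\Phi_B$ keep the rows in $B$. For a weight vector $w$, put
$$C(w)=\Phi^\top\operatorname{diag}(w)\,\Phi,\qquad C_W=C(\mathbf 1_W).$$
Then $T(W)=\operatorname{tr}C_W^\alpha$. The *anchor* of a cell is $C(w)$ with weight $1$ on the core, $1/2$ on the border, and $0$ elsewhere. Its weights sum to $n$, as do those of a window.

Write the linearization of $Z\mapsto\operatorname{tr}Z^\alpha$ at $C$ as
$$L_C(Z)=\operatorname{tr}C^\alpha+\alpha\operatorname{tr}\big(C^{\alpha-1}(Z-C)\big).$$
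Fix a depth $D$. For a window $W$, let $J_0\supset\dots\supset J_D$ be the cells containing its start, let $C_0,\dots,C_D$ be their anchors, and put $C_{D+1}=C_W$. Then
$$T(W)=T(W_1)+\Gamma_*+\sum_{\ell=0}^D\Gamma_\ell,\tag{4}$$
where $\Gamma_*=L_{C_0}(C_W)-T(W_1)$ and $\Gamma_\ell=L_{C_{\ell+1}}(C_W)-L_{C_\ell}(C_W)$.

*The first-order term.* Telescoping a difference of powers gives
$$\Gamma_*=\sum_{a=0}^{\alpha-1}\operatorname{tr}\big(C_{W_1}^{\alpha-1-a}C_0^a(C_0-C_{W_1})\big)+\alpha\operatorname{tr}\big(C_0^{\alpha-1}(C_W-C_0)\big).$$
Each trace has the form $\operatorname{tr}(YC(w'))$. Here $Y$ is a product of $\alpha-1$ matrices that do not depend on $W$, and $w'$ has entries in $[-1,1]$ that sum to zero. Write the first factor $C(w)$ of $Y$ as $\Psi^\top\Psi$ with $\Psi=\operatorname{diag}(w)^{1/2}\Phi$. Let $F$ be $\Psi$ times the remaining factors. Then
$$\operatorname{tr}(YC(w'))=\operatorname{tr}(FG),\qquad G=C(w')\Psi^\top.\tag{5}$$
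Since $v^\top FGv=\sum_jw'_j(\Phi F^\top v)_j(\Phi\Psi^\top v)_j$, one sketch of $F$ serves the whole segment.

*The second-order terms.* With $\Delta=C_{\ell+1}-C_\ell$, the same telescoping gives
$$\Gamma_\ell=\alpha\operatorname{tr}\big((C_{\ell+1}^{\alpha-1}-C_\ell^{\alpha-1})(C_W-C_{\ell+1})\big)+\sum_{a=1}^{\alpha-1}\operatorname{tr}\big(C_\ell^{\alpha-1-a}(C_{\ell+1}^a-C_\ell^a)\Delta\big).$$
The weights of $\Delta$ and of $C_W-C_{\ell+1}$ are supported on $B=B_{J_\ell}$. Telescoping once more writes $\Gamma_\ell$ as a sum of $O(\alpha^2)$ terms
$$\operatorname{tr}(HG),\qquad H=\Phi_BY\Delta X\Phi_B^\top.\tag{6}$$
Here $G$ is a known diagonal matrix with $\|G\|\le1$. The matrices $Y$ and $X$ are products of $C_\ell$ and $C_{\ell+1}$, with $\alpha-2$ factors in total. For $\ell<D$, one sketch of $H$ serves all windows that start in $J_{\ell+1}$.

The matrices $FF^\top$, $\Phi F^\top$, $\Phi\Psi^\top$, $H$, and $H^\top$ are products of $O(\alpha)$ copies of $K_U$ and known matrices. Each can therefore be applied to a vector with $O(\alpha)$ queries.

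---

**Algorithm 1** Integer-Order MBRE on Stationary Data

**Input:** The parameters of Problem 1 and a sketch size $k=2^D$.

1. If $k>h_0$, read $K_U$ in full for each segment containing some $t_i$, and return the exact entropies.
2. Estimate $T(W_1)$ with a sketch of $K_{W_1}^\alpha$ of size $O(1/\epsilon)$.
3. For each segment containing some $t_i$:
   - Estimate $\Gamma_*$ with sketches of size $k$.
   - For each $\ell<D$ and each cell of level $\ell+1$, estimate $\Gamma_\ell$ with sketches of size $2k/2^\ell$.
   - Estimate $\Gamma_D$ with sketches of size $2$. If $\tau>1$, do so for each requested window. If $\tau=1$, do so only for the first window of each cell of level $D$, and reuse that value throughout the cell.
4. For each $i$, add the estimates as in (4) to obtain $\tilde T_i$.

**Return:** $\tilde S_i=\frac1{1-\alpha}\log(\max(\tilde T_i,n)/n^\alpha)$.

---

**Theorem 2:** Fix an integer $\alpha\ge2$ and $\delta\in(0,1)$. There is $c>0$ such that, if $\tau^\alpha\le cn$, Algorithm 1 solves Problem 1 when $k$ is the smallest power of two above $(1+q)(\log n)^{2\alpha}/c$. It uses
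$$\tilde O\Big(\frac1\epsilon+\frac Nn(1+q)+m\Big)$$
queries. If $\tau=1$, the term $m$ is absent.

**Remark 2:** Disjoint windows of i.i.d. data can be at constant nuclear distance; random signs with the linear kernel are an example. Thus $m\beta$ can be of order $N/n$ or more, and the guarantees of [3] and [5] are then no better than $N/(n\epsilon)$. With products between different windows, Theorem 2 lowers this rate by the factor $(n\epsilon)^{1/(2\alpha-1)}$ when $\tau=1$, $q\ge1$, and $\epsilon\ge1/n$. The gain arises because the feature-space matrices $C_W$ of any two windows are close in the Schatten $2\alpha$-norm.

## IV. Lower Bounds

**Theorem 3:** For every real $\alpha>1$ there is $c>0$ such that the following hold for $\delta\le c$ and the linear kernel on unit vectors.

1) If $\epsilon\ge\tau^\alpha/n$ and $q\ge1/c$, there is a stream with memory $\tau$ on which every algorithm satisfying (2) makes $\Omega(Nq/n)$ queries in expectation. The algorithm may know the law of the stream.

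2) If $1/n\le\epsilon\le c$, every algorithm for Problem 1 makes $\Omega(1/\epsilon)$ queries in expectation on some i.i.d. stream.

**Remark 3:** For windows with stride $\beta_0$, part 1 gives $\Omega(m\beta_0q/n)$. This is linear in $m$ on actual sliding windows, which addresses the mismatch noted in [3, Remark 4]. For small $\epsilon\ge1/n$, taking $\tau=\lfloor(n\epsilon)^{1/\alpha}\rfloor$ gives $\Omega(N/(n\epsilon))$. So for integer orders, a memory far shorter than the window already makes it optimal to run Hutch++ afresh on each of a sequence of disjoint windows.

The next result shows that Theorem 1 is sharp at every order, even for an infinitely divisible kernel.

**Theorem 4:** For every $0<\alpha\ne1$ there is $c>0$ with the following property. Suppose that $\tau\le cn^\omega$, $\epsilon^2\le c\tau n^{-\omega}$, and $\delta\le1/3$. Then there is a real-valued stream with memory $\tau$ on which, for the Gaussian kernel, every algorithm satisfying (2) makes $\Omega(N/n)$ queries in expectation.

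Theorems 1–3, with Lemma 1 for the static estimate, determine the complexity for independent data.

**Corollary 1:** Let $\tau=1$, let $\alpha\ge2$ be an integer, and fix a sufficiently small $\delta$. There is $c>0$ such that, for $1/n\le\epsilon\le c$ and all start positions as in Section II, the query complexity of Problem 1 is
$$\begin{cases}\tilde\Theta(1/\epsilon),&\epsilon\ge n^{-1/(2\alpha)}/c,\\[4pt]\tilde\Theta\Big(\dfrac1\epsilon+\dfrac Nn\,(n\epsilon^{2\alpha})^{-1/(2\alpha-1)}\Big),&\epsilon\le c\,n^{-1/(2\alpha)}.\end{cases}$$

**Remark 4:** The stride does not appear. At order two, one estimate suffices for $\epsilon\gg n^{-1/4}$. Below that accuracy, each further $n$ samples cost $\tilde\Theta(n^{-1/3}\epsilon^{-4/3})$ queries, until the cost reaches $n$ at $\epsilon=1/n$.

## V. Conclusion

For integer orders and independent data, we determined the query complexity of sliding-window MBRE up to logarithmic factors, outside a constant-factor band around the threshold accuracy. Three questions remain open. We have no matching upper bound below the threshold for noninteger orders. We do not know whether the rate (1) can be reached with the products $A_iv$ alone. The kernel in Theorem 3 is not infinitely divisible, so the rate may be smaller for Gaussian kernels. Our guarantees also assume that the law of the stream does not change.

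## Appendix

### A. Proof of Theorem 1

Let $W=W_1$, $T=T(W)$, $\bar\alpha=\max(\alpha,1)$, and $s_j=(K_W^\alpha)_{jj}$, so that $\sum_js_j=T$. We claim that, for $B\subseteq W$,
$$T-T(W\setminus B)\le\bar\alpha\sum_{j\in B}s_j,\qquad s_j\le n^{-\omega}T.\tag{7}$$

For $\alpha>1$, we have $s_j=\phi_j^\top C_W^{\alpha-1}\phi_j$. The first inequality is the tangent inequality at $C_W$ for the convex function $\operatorname{tr}Z^\alpha$. Also $s_j\le\|C_W\|^{\alpha-1}\le T^{1-1/\alpha}\le n^{-1/\alpha}T$.

For $\alpha<1$, Jensen's inequality gives $(v^\top K_Wv)^\alpha\ge v^\top K_W^\alpha v$ for unit vectors $v$. Summing over an eigenbasis of $K_{W\setminus B}$, padded with zeros, gives $T(W\setminus B)\ge\sum_{j\notin B}s_j$. Taking a coordinate vector gives $s_j\le1\le n^{-\alpha}T$. This proves (7).

Group the innovations into consecutive blocks of length $\tau$. Block $l$ affects a set $B_l\subseteq W$ of at most $2\tau$ samples, and each sample lies in at most two such sets. Let $T^{(l)}$ be the value of $T$ after block $l$ is resampled. Eigenvalue interlacing gives $T^{(l)}\ge T(W\setminus B_l)$. By the Efron–Stein inequality [12, Th. 3.1] and (7),
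$$\operatorname{Var}T\le\sum_l\mathbb E(T-T^{(l)})_+^2\le\bar\alpha^2\,\mathbb E\big[2\tau n^{-\omega}T\cdot2T\big].$$
Since $\mathbb ET^2=\operatorname{Var}T+\mu^2$, this gives (3) when $8\bar\alpha^2\tau n^{-\omega}\le1$.

For the second claim, Chebyshev's inequality gives $|T(W_t)/\mu-1|\le\min(1,|1-\alpha|)\epsilon/4$ with probability at least $1-\delta/2$, for each $t$. Apply this to $t_1$ and $t_i$, and take logarithms. ∎

### B. Proof of Lemma 1

Let $F$ have $b$ rows. If $b\le2k$, use the standard basis. Otherwise apply the randomized range finder to $FF^\top$, with $2k$ Gaussian vectors and $j$ power iterations. By [13, Th. 1.2], its orthonormal output $Q$ and the projector $\Pi=I-QQ^\top$ satisfy
$$\mathbb E\|\Pi FF^\top\|\le\Big(1+4\sqrt{2b/(k-1)}\Big)^{1/(2j+1)}\sigma_{k+1}(F)^2,$$
where $\sigma_{k+1}$ is the $(k+1)$th singular value. With $j=O(\log n)$, this gives $\mathbb E\|\Pi F\|^2\le2k^{-2/r}\|F\|_r^2$.

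Take the columns of $Q$ together with $k$ vectors $\Pi g_j/\sqrt k$, where the $g_j$ are independent standard Gaussian vectors. Given $Q$, the estimator is unbiased and has variance at most $2\|\Pi FG\|_2^2/k$. Put $1/r'=1/2-1/u\le1/r$. Hölder's inequality gives
$$\|\Pi FG\|_2\le\|\Pi F\|_{r'}\|G\|_u\le\|\Pi F\|^{1-r/r'}\|F\|_r^{r/r'}\|G\|_u .$$
Taking expectations and using Jensen's inequality proves the lemma. ∎

### C. Proof of Theorem 2

Fix a segment. Put $p=2\alpha/(2\alpha-1)$ and $\theta=\|\Phi\|_{2\alpha}$. Three windows cover $U$, so $\mathbb E\theta^{2\alpha}=\mathbb E\,T(U)\le3^\alpha\mu$.

**Lemma 2:** If $w$ is deterministic and supported on $U$, with $|w_j|\le1$ and $\sum_jw_j=0$, then $\mathbb E\|C(w)\|_{2\alpha}^{2\alpha}\lesssim\tau^\alpha\mu$.

*Proof:* Stationarity gives $\mathbb EC(w)=0$. Cut time into blocks $b$ of length $\tau$, and put $Z_b=C(w\mathbf 1_b)$. The $Z_b$ over even-numbered blocks are independent, as are those over odd-numbered blocks. Since $\|K_{b\cap U}\|\le\tau$, we have $Z_b^2\preceq\tau C(\mathbf 1_{b\cap U})$.

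For symmetric $Z_b$ and independent uniform signs $\eta_b$, the noncommutative Khintchine inequality [14] states that
$$\mathbb E_\eta\Big\|\sum_b\eta_bZ_b\Big\|_{2\alpha}^{2\alpha}\le(2\alpha-1)!!\,\operatorname{tr}\Big(\sum_bZ_b^2\Big)^\alpha.$$
Write $C(w)=\sum_b(Z_b-\mathbb EZ_b)$, symmetrize each parity class, and apply this inequality. The resulting bound is $O(\tau^\alpha\,\mathbb E\theta^{2\alpha})$. ∎

The next lemma is deterministic. It bounds the matrices (6) of all cells of one level together. Call $w$ *admissible* for a cell if it equals $1$ on the core, lies in $[0,1]$ on the border, and vanishes elsewhere. Both $C_\ell$ and $C_{\ell+1}$ have weights admissible for $J_\ell$.

**Lemma 3:** Let $x,y\ge0$ be integers with $x+y=\alpha-2$. For each cell $J$ of level $\ell$ in the segment, let $\Delta_J$ be symmetric. Let $X_J$ and $Y_J$ be products of $x$ and $y$ matrices $C(w)$, respectively, each with weights admissible for $J$. Put $H_J=\Phi_{B_J}Y_J\Delta_JX_J\Phi_{B_J}^\top$ and $\sigma^{2\alpha}=\operatorname{tr}(\sum_J\Delta_J^2)^\alpha$. Then
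$$\Big(\sum_J\|H_J\|_p^p\Big)^{1/p}\le(\ell+2)^{2\alpha-4}\,\theta^{2\alpha-2}\sigma .$$

*Proof:* Write $[Z_J]$ for the vertical stack of matrices $Z_J$. We first show that, for admissible $w_J$ and $r\ge1$,
$$\big\|[Z_J\operatorname{diag}(w_J)]\big\|_r\le(\ell+2)\big\|[Z_J]\big\|_r.\tag{8}$$
This is the dyadic argument for triangular truncation (cf. [15]). Let $J_0\supset\dots\supset J_\ell=J$ be the ancestors of $J$. Split $w_J$ into its restrictions to the $\ell+2$ sets
$$\operatorname{core}(J_0),\qquad\operatorname{core}(J_i)\setminus\operatorname{core}(J_{i-1})\ \ (1\le i\le\ell),\qquad B_J .$$
The first piece selects the same columns for every $J$. The $i$th difference lies in the border of the sibling of $J_i$. So if the rows are grouped by their ancestor at level $i$, different groups keep disjoint sets of columns. The same holds for the last piece, with rows grouped by $J$.

Keeping such disjoint blocks does not increase a Schatten norm. Indeed, it amounts to deleting the unused columns and averaging over independent signs, each applied to one row group and to its columns. The last piece is then multiplied by a diagonal contraction. The triangle inequality gives (8).

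Next write every factor $C(w)$ as two *half-factors* $\Psi^\top\Psi$, with $\Psi=\operatorname{diag}(w)^{1/2}\Phi$. The weights $w^{1/2}$ are again admissible. By transposition we may assume $x\le y$. Split $Y_J=Y_J'Y_J''$ into two products of $y$ half-factors each, so that
$$H_J=(\Phi_{B_J}Y'_J)\,(Y_J''\Delta_J)\,(X_J\Phi_{B_J}^\top).$$
Up to transposition, each of these three groups is a matrix $Z_J$ consisting of $\Phi_{B_J}$ or $\Delta_J$ followed by $j$ half-factors. Here $j=y,\,y,\,2x$, respectively, so $j\le\alpha-2$.

The borders are disjoint, so $\|[\Phi_{B_J}]\|_{2\alpha}\le\theta$. Also $\|[\Delta_J]\|_{2\alpha}=\sigma$. Apply (8) and Hölder's inequality once per half-factor. With $r=2\alpha/(j+1)$, this bounds $\|[Z_J]\|_r$ by $((\ell+2)\theta)^j$ times $\theta$ or $\sigma$, respectively. Since $r\ge2$,
$$\sum_J\|Z_J\|_r^r=\sum_J\operatorname{tr}(Z_J^\top Z_J)^{r/2}\le\operatorname{tr}\Big(\sum_JZ_J^\top Z_J\Big)^{r/2}=\|[Z_J]\|_r^r .$$
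The three values of $1/r$ add up to $(2x+2y+3)/(2\alpha)=1/p$. Hölder's inequality for the direct sums over $J$ finishes the proof. ∎

*Proof of Theorem 2:* There are $O(N/n)$ relevant segments. If $k>h_0$, step 1 uses $O(n)=O(k)$ queries per segment. Otherwise $\Gamma_*$ and each level $\ell<D$ cost $\tilde O(k)$ per segment. The last level costs $\tilde O(m)$ in total if $\tau>1$, and $\tilde O(k)$ per segment if $\tau=1$. This gives the query count.

Fix a requested window $W$. We show that the estimate of each of $\Gamma_*,\Gamma_0,\dots,\Gamma_D$ has expected error $O(\mathcal E)$, where
$$\mathcal E=(\log n)^{2\alpha-4}\,k^{-1/p}\sqrt\tau\,\mu^{1/p}.$$

*The first-order term.* In (5), take $r=2\alpha/(2\alpha-3)$ and $u=\alpha$, so that $1/r+1/u=1/p$. We have $\|F\|_r\|G\|_u\le\theta^{2\alpha-2}\|C(w')\|_{2\alpha}$. By Hölder's inequality and Lemma 2, this has expectation $O(\sqrt\tau\mu^{1/p})$. Lemma 1 gives expected error $O(\mathcal E)$.

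*The second-order terms.* Fix a matrix $H$ from (6). Translate its construction in time to every cell $J$ of level $\ell$ in the segment. The resulting $\Delta_J$ have zero-sum weights in $[-1,1]$ with disjoint supports. Jensen's inequality and Lemma 2 give
$$\mathbb E\sigma^{2\alpha}\le\mathbb E\,\mathbb E_\eta\Big\|\sum_J\eta_J\Delta_J\Big\|_{2\alpha}^{2\alpha}\lesssim\tau^\alpha\mu .$$
By stationarity, the $2^\ell$ variables $\|H_J\|_p$ have the same law. Since $(2\alpha-1)p=2\alpha$, Lemma 3 and Hölder's inequality yield
$$\big(\mathbb E\|H\|_p^p\big)^{1/p}\lesssim(\log n)^{2\alpha-4}\,2^{-\ell/p}\sqrt\tau\,\mu^{1/p}.\tag{9}$$
Lemma 1 with $r=p$, $u=\infty$, and size $2k/2^\ell$ gives expected error $O(\mathcal E)$.

*Reuse at the last level.* Let $\tau=1$, let $J=J_D$, and let $W'$ be the first window that starts in $J$. It remains to bound $\mathbb E|\Gamma_D(W)-\Gamma_D(W')|$. For $\eta\in[-1,1]^J$, put
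$$Z(\eta)=C_D+\tfrac12\sum_{j\in J}\eta_j(\phi_j\phi_j^\top-\phi_{j+n}\phi_{j+n}^\top),\qquad g(\eta)=\operatorname{tr}Z(\eta)^\alpha-L_{C_D}(Z(\eta)).$$
Since $Z(\eta)\succeq0$, the function $g$ is convex. Both $\Gamma_D(W)$ and $\Gamma_D(W')$ are values of $g$ at fixed sign vectors.

Swapping $x_j$ with $x_{j+n}$ preserves $C_D$ and the law of the stream, and it flips the sign of $\eta_j$. Making the swaps at random and using the triangle inequality gives
$$\mathbb E|\Gamma_D(W)-\Gamma_D(W')|\le2\,\mathbb E|g(\eta)-\mathbb E_\eta g|,$$
where $\eta$ is a uniform sign vector independent of the stream.

For martingale differences $d_j$ and $1\le p\le2$, we have $\mathbb E|\sum d_j|^p\le2\sum\mathbb E|d_j|^p$ [16]. Apply this to the Doob martingale of $g$, and let $g^{(j)}$ be the value of $g$ after $\eta_j$ is resampled. Jensen's inequality, symmetry, and convexity give, in turn,
$$\mathbb E_\eta|g-\mathbb E_\eta g|^p\le2\sum_j\mathbb E_\eta|g-g^{(j)}|^p=4\sum_j\mathbb E_\eta(g-g^{(j)})_+^p\le2^{p+2}\sum_j\mathbb E_\eta|\partial_jg|^p .$$
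Here $\partial_jg=\frac\alpha2(H'_{jj}-H'_{j+n,j+n})$, where $H'=\Phi_{B_J}(Z(\eta)^{\alpha-1}-C_D^{\alpha-1})\Phi_{B_J}^\top$. Hence $\sum_j|\partial_jg|^p\lesssim\|H'\|_p^p$.

By the swap symmetry, $\|H'\|_p$ has the same law as when $Z(\eta)=C_W$. In that case $H'$ is a sum of $\alpha-1$ matrices of the form (6) at level $D$. Since $2^D=k$, (9) bounds the expected reuse error by $O(\mathcal E)$.

*Total error.* Since $\mu\ge n$,
$$\sqrt\tau\,\mu^{1/p}\le\mu(\tau^\alpha/n)^{1/(2\alpha)}=\epsilon\mu\,q^{1/p}.$$
The $D+2=O(\log n)$ terms thus have total expected error $O((\log n)^{2\alpha-3}(q/k)^{1/p}\epsilon\mu)$. As $(2\alpha-3)p<2\alpha$, this is at most $\delta\epsilon\mu/16$ for small $c$. Step 2 achieves the same bound by Lemma 1 with $r=1$, $u=\infty$, and $G=I$.

By Markov's inequality, $|\tilde T_i-T(W)|\le\epsilon\mu/4$ with probability at least $1-\delta/2$. By (3) and $\tau^\alpha\le cn$, we have $T(W)\ge\mu/2$ with probability at least $1-\delta/2$. On both events $|\tilde T_i/T(W)-1|\le\epsilon/2$, which gives (2). ∎

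### D. Proof of Theorem 3

We hide an independent rotation in one window. The following lemma shows that its effect on the entropy remains uncertain until a constant fraction of its directions has been queried.

**Lemma 4:** For $\alpha>1$ and $\Lambda\ge2$, there is $c_0>0$ with the following property. Let $d\ge1/c_0$ be even, $0<\gamma\le c_0$, and $a\in[1,4]$. Let $P$ be an orthogonal projector of rank $d/2$ on $\mathbb R^d$. Let $E,E_1$ be symmetric, with
$$\|E\|,\|E_1\|\le\Lambda\gamma,\qquad\operatorname{tr}E=0,\qquad\|E\|_2^2\ge\gamma^2d/4.\tag{10}$$
For a Haar-distributed $O\in SO(d)$, put $f=\operatorname{tr}(I+aP+E_1+OEO^\top)^\alpha$. Suppose that an algorithm knows everything except $O$, makes at most $c_0d$ adaptive products with $O$ or $O^\top$, and outputs $\tilde f$. Then $\mathbb P[|\tilde f-f|>c_0\gamma]\ge c_0$.

*Proof:* Implied constants in this proof depend on $\alpha$ and $\Lambda$, but not on $c_0$. We may assume that the algorithm is deterministic.

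Each product reveals one relation $O^\top v=u$. Let $V_0$ be the span of these vectors $v$, and also reveal $O^\top$ on $PV_0$. The space $V=V_0+PV_0$ is invariant under $P$ and has dimension at most $2c_0d$. By induction on the products and invariance of Haar measure, the conditional law of $O$ is that of $RO_0$. Here $O_0$ is fixed, while $R$ is the identity on $V$ and is Haar on $SO(V^\perp)$. Put $d'=\dim V^\perp$, and replace $E$ by $O_0EO_0^\top$, which preserves (10).

Let $B=I+aP$, and let $f_1=\alpha\operatorname{tr}(B^{\alpha-1}RER^\top)$ be the linear part of $f$.

*The linear part fluctuates.* We have $B^{\alpha-1}=I+((1+a)^{\alpha-1}-1)P$. Let $P'$ and $E'$ be the traceless parts of the compressions of $P$ and $E$ to $V^\perp$. Since $V$ is invariant under $P$,
$$f_1=\text{const}+\alpha\big((1+a)^{\alpha-1}-1\big)\operatorname{tr}(P'RE'R^\top).$$
The group $SO(d')$ acts irreducibly on traceless symmetric matrices, a space of dimension $(d'-1)(d'+2)/2$. By Schur's lemma, the last trace has mean zero and variance
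$$\frac{2\|P'\|_2^2\|E'\|_2^2}{(d'-1)(d'+2)}.$$
The compression of $P$ is a projector whose rank and corank are at least $d/4$, so $\|P'\|_2^2\ge d/16$. Compressing $E$ lowers $\|E\|_2^2$ by at most $4c_0d\Lambda^2\gamma^2$, and leaves a trace of absolute value at most $2c_0d\Lambda\gamma$. So $\|E'\|_2^2\ge\gamma^2d/8$ for small $c_0$. It follows that $\operatorname{Var}f_1\gtrsim\gamma^2$.

*The remainder is smaller.* For small $c_0$, every symmetric $X$ with $\|X-B\|\le2\Lambda\gamma$ has spectrum in $[1/2,6]$. A Lipschitz function of a symmetric matrix is Lipschitz in the Frobenius norm. Hence, on this convex set,
$$\|X^{\alpha-1}\|_2\lesssim\sqrt d,\qquad\|X^{\alpha-1}-B^{\alpha-1}\|_2\lesssim\gamma\sqrt d .$$
The map $R\mapsto RER^\top$ is $2\Lambda\gamma$-Lipschitz in the Frobenius norm. Therefore $f$ is $O(\gamma\sqrt d)$-Lipschitz in $R$, and $f-f_1$ is $O(\gamma^2\sqrt d)$-Lipschitz.

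An $L$-Lipschitz function on $SO(d')$ deviates from its mean by more than $s$ with probability at most $2\exp(-(d'-2)s^2/(24L^2))$ [17, Th. 5.17]. Thus
$$\mathbb E(f-\mathbb Ef)^4\lesssim\gamma^4,\qquad\operatorname{Var}(f-f_1)\lesssim\gamma^4 .$$
For small $\gamma$, we conclude that $\operatorname{Var}f\gtrsim\gamma^2$.

Under our conditioning, $\tilde f$ is a constant. The variable $Z=(f-\tilde f)^2$ satisfies $\mathbb EZ\gtrsim\gamma^2+(\mathbb Ef-\tilde f)^2$ and $\mathbb EZ^2\lesssim(\mathbb EZ)^2$. The Paley–Zygmund inequality gives $\mathbb P[Z>\mathbb EZ/2]\gtrsim1$. Taking $c_0$ small enough proves the lemma. ∎

*Bursts.* The following construction is also used in Appendix E. Let $b=\lceil\tau/2\rceil$, and let $M$ be large with $Mb\le n/1000$. Mark each time independently with probability $\pi=M/n$. A *burst* $[j,j+b)$ starts at $j$ if $j$ is marked and the preceding $b-1$ times are not. Bursts are disjoint.

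Each burst receives one of two types by a fair coin, and may receive a random label. Both are stored in the innovation at its start. The burst covering a given time is determined by the last $2b-1\le\tau$ innovations, so the streams defined below have memory $\tau$.

Call a window *regular* if no burst crosses its boundary and it contains between $0.4M$ and $0.6M$ bursts of each type. A crossing has probability at most $2\pi b\le0.002$. The number of starts in the window has mean in $[0.999M,M]$. Its variance is at most $M$, because two distinct starts are either mutually exclusive or independent. By Chebyshev's inequality, a window is regular with probability at least $0.98$ for large $M$.

*Disjoint windows.* The start positions have gaps at most $n$. A greedy choice therefore gives at least $N/(2n)$ pairwise disjoint requested windows. A query *touches* a window if one of its two intervals meets it. Each query touches at most four of the chosen windows.

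*Proof of part 1:* Let $d$ be an even integer in $[c_1q/2,c_1q]$. The constant $c_1$ is chosen small in terms of $\alpha$ and $c_0$, and then $c$ is chosen small enough to make $d$ large. Put
$$M=\frac{n^{1/\alpha}d^{1-1/\alpha}}b,\qquad\gamma=\sqrt{d/M}.$$
The hypothesis $\epsilon\ge\tau^\alpha/n$ is equivalent to $q\le n/\tau^\alpha$. Hence $\gamma^2\le c_1^{1/\alpha}$ and $Mb/n\le c_1^{1-1/\alpha}$, and both are small. By (1),
$$(\epsilon d/\gamma)^2=\epsilon^2dM\asymp(d/q)^{2-1/\alpha}\le c_1.\tag{11}$$

Fix a projector $P$ of rank $d/2$ on $\mathbb R^d$, and call the two types *visible* and *hidden*. All samples in a burst equal its label. A visible label is uniform on the unit sphere of the range of $P$. A hidden label is uniform on the unit sphere of $\mathbb R^d$. Every sample outside the bursts is drawn independently and uniformly from $100n^2$ further orthonormal vectors, all orthogonal to $\mathbb R^d$.

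Consider a regular window $W$ with visible labels $y_1,\dots,y_{M_v}$ and hidden labels $z_1,\dots,z_{M_h}$. Put $a=2M_v/M_h\in[1,4]$, and define $E_1,E$ by
$$\frac d{M_h}\sum_jy_jy_j^\top=aP+E_1,\qquad\frac d{M_h}\sum_jz_jz_j^\top=I+E .$$
We check (10). Clearly $\operatorname{tr}E=0$. For $M'\ge d$ independent sub-Gaussian vectors in dimension at most $d$, the sample covariance has expected relative error $O(\sqrt{d/M'})$ in operator norm [18, Th. 4.7.1]. So $\|E\|,\|E_1\|\le\Lambda\gamma$ with probability at least $0.9$, for an absolute constant $\Lambda\ge2$. Finally,
$$\|E\|_2^2=\frac{d^2}{M_h^2}\Big[M_h\Big(1-\frac1d\Big)+\sum_{i\ne j}\Big((z_i^\top z_j)^2-\frac1d\Big)\Big].$$
The terms for distinct unordered pairs are centered and pairwise independent, each with variance at most $3/d^2$. The bracket is therefore at least $M_h/2$ with probability $1-O(d^{-2})$, and then $\|E\|_2^2\ge\gamma^2d/4$.

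Call $W$ *good* if it is regular, (10) holds, and its $n_0\le n$ samples outside the bursts are distinct. This has probability at least $1/2$.

Now apply an independent Haar rotation $O$ to the labels of the hidden bursts contained in $W$. This does not change the law of the stream. If $W$ was good, then after the rotation
$$T(W)=n_0+\lambda^\alpha f,\qquad\lambda=bM_h/d\asymp(n/d)^{1/\alpha},$$
with $f$ as in Lemma 4. Since $f\le6^\alpha d$, we have $T(W)\lesssim n$. An entropy estimate with error at most $\epsilon$ thus determines $T(W)$ to within $O(\epsilon n)$, and $f$ to within $O(\epsilon d)$. By (11), the latter error is at most $c_0\gamma$ for small $c_1$.

Given the unrotated stream, a query that touches $W$ can be answered with two products. One product with $O$ forms $u=\sum_{j\in J'}v_j\phi_j$. One product with $O^\top$ then gives $\phi_i^\top u$ for all $i\in J$. Other queries need no product.

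Suppose that the algorithm makes at most $c_0^2dN/(64n)$ queries in expectation. Then some chosen window $W$ is touched at most $c_0^2d/8$ times in expectation. It is touched more than $c_0d/2$ times with probability at most $c_0/4$. Stop the simulation before that limit is exceeded, and apply Lemma 4 to each good unrotated stream. The original algorithm fails on $W$ with probability at least $c_0/2-c_0/4$. This contradicts (2) when $\delta<c_0/4$. The expected number of queries is therefore $\Omega(dN/n)=\Omega(Nq/n)$.

*Proof of part 2:* Take $\gamma=c_0\le1/2$ and an even $d\in[c_1/(2\epsilon),c_1/\epsilon]$, so that $d\le c_1n$. For each $O\in SO(d)$, define an i.i.d. stream as follows. With probability $1/2$, a sample is uniform on the unit sphere of the range of $P$. Otherwise it equals $Oz$. Here $z$ is uniform on the unit sphere of the range of $P$ with probability $(1+\gamma)/2$, and on that of its kernel otherwise. Thus $d\,\mathbb Ezz^\top=I+\gamma(2P-I)$.

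Define $M_h,a,E,E_1$ from the unrotated samples in $W_1$ as before. For small $c_1$, the covariance bound shows that, with probability at least $1/2$,
$$a\in[1,4],\qquad\|E_1\|\le\gamma,\qquad\|E-\gamma(2P-I)\|\le\gamma/2 .$$
Then (10) holds and $T(W_1)=(M_h/d)^\alpha f$. An entropy error of at most $\epsilon$ determines $f$ to within $O(\epsilon d)\le c_0\gamma$.

An algorithm for Problem 1 must succeed for every $O$, and hence for a Haar-distributed $O$. The same simulation and stopping argument shows that it makes $\Omega(d)$ expected queries on average over $O$, and thus for some $O$. ∎

### E. Proof of Theorem 4

Use the bursts of Appendix D with $M=n^\omega/b$. For small $c$, both $M$ and $n$ are large, and $Mb/n=n^{\omega-1}$ is small. Call the bursts of the first type *active*.

If $\alpha>1$, samples in active bursts equal $0$, and all other samples are independent and uniform on $[0,R]$. If $\alpha<1$, exchange these two roles. Consider a regular window $W$ with $z$ active bursts, and put $y=bz\asymp n^\omega$. As $R\to\infty$, the Gaussian kernel between distinct samples tends to zero in probability. So $T(W)$ tends to
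$$T_\infty=\begin{cases}y^\alpha+n-y,&\alpha>1,\\ y+(n-y)^\alpha,&\alpha<1.\end{cases}$$
Fix $R$ so large that the entropy is within $\epsilon$ of its limit with probability at least $0.99$. In both cases the derivative of $\log T_\infty$ in $y$ is $\asymp n^{-\omega}$. The limiting entropy is therefore monotone on $z\in[0.4M,0.6M]$, with steps of size $\asymp1/M$. Any fixed number is within $2\epsilon$ of it for only $O(\epsilon M+1)$ values of $z$.

Condition on the marks, on the samples outside $W$, and on the algorithm's randomness. These determine whether the algorithm touches $W$, and they determine its output if it does not. For marks that permit $W$ to be regular, $z$ is binomial with $\Theta(M)$ fair trials. Each of its values has probability $O(M^{-1/2})$.

The probability that $W$ is untouched and estimated correctly is thus at most
$$0.03+O\big(\epsilon\sqrt M+M^{-1/2}\big)=0.03+O(\sqrt c)\le1/6 .$$
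By (2), each of the chosen disjoint windows is touched with probability at least $1/2$. There are at least $N/(2n)$ of them, and a query touches at most four. The expected number of queries is at least $N/(16n)$. ∎
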